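# Reciprocity and the Cost of Symbolic Interconnection for Nondegenerate Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional abstraction replaces the continuous signals that couple the components of a network by sampled symbols. For stochastic differential equations, known constructions pay for this replacement with an error, which they typically control through stability and small-gain conditions.

We determine when the replacement can be lossless, for networks on tori with smooth coefficients and independent nondegenerate noise. Local states remain continuous, and we compare laws of entire paths. Finitely many expected bits per unit time, exchanged on a shared noise-independent schedule, can reproduce the network exactly under every controller if and only if the coupling is *reciprocal*. This means that the noise-normalized cross Jacobians of the drift are transposes of each other. No stability is required, and for bounded degree the rate per component is independent of the network size. We also find the price of non-reciprocity. For a constant input, the two sides of a cut must share $(2/\pi+o(1))\,\Gamma\log(1/\varepsilon)$ nats of information to reach total variation error $\varepsilon$ on a finite horizon, and this amount suffices. Here $\Gamma$ is the time integral of the expected nuclear norm of the reciprocity defect across the cut.

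## I. Introduction

Abstraction-based synthesis designs a controller on a symbolic model and transfers it to the continuous system, possibly a stochastic one [2], [4]. Symbolic models grow exponentially with the state dimension, so large networks are abstracted one component at a time. This requires a step that a monolithic abstraction does not have: the *interconnection* must be made symbolic too.

Mallik, Esmaeil Zadeh Soudjani, Schmuck and Majumdar [1] carried out this step for networks of stochastic differential equations. They treat the trajectories of neighbors as disturbances and replace them by piecewise constant signals with countably many values. The neighbors keep moving while a symbol is held. This mismatch enters the precision guaranteed in [1, Sec. IV], and its propagation is controlled by incremental stability and by simultaneous conditions on all components. It is natural to ask whether the loss is inherent, and how much the components really need to tell each other.

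This paper answers both questions for path laws of smooth networks on tori with independent nondegenerate noise. The answers depend on one matrix, the reciprocity defect $J$ in (II.2).

1. If $J\equiv0$, the coupling can be replaced by randomized sample-and-hold symbols with *zero* error, for all time and under every controller. The construction is local, runs in real time on Poisson clocks, and allows any coupling strength (Thm. V.2).
2. If $J\not\equiv0$, no exact symbolic interconnection exists (Thm. V.3).
3. For a cut, a constant input and a finite horizon, we find the sharp asymptotics of the information needed for total variation error $\varepsilon$. If the defect across the cut is nonzero, the optimal number of bits is $\Theta(\log(1/\varepsilon))$ (Thm. IV.1).

This dividing line differs from that of small-gain theory. An arbitrarily strong reciprocal feedback loop has an exact symbolic interconnection, while an arbitrarily weak cascade has none.

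Compositional constructions after [1], such as [3], [5] and those surveyed in [4], give sufficient conditions for approximate abstraction. The lower bounds in [6] concern the number of states of an abstraction of a deterministic system. We abstract only the interconnection, and measure it by Wyner's common information [7]; see [8], [11] for its exact variants. In finite dimension, finitely many expected bits suffice to generate log-concave laws exactly [9], and the Gaussian common information is known in terms of canonical correlations [10]. The latter formula suggests our logarithm for linear systems. We know of no earlier finiteness criterion or asymptotic formula for paths of nonlinear diffusions. Exact simulation of general diffusions at finitely many times [17] is a different problem, with no communication constraint.

Several tools are borrowed. The symbols are auxiliary variables in the manner of Edwards and Sokal [12]. Exactness follows from an intertwining and uniqueness of a filter, as in [13], [14]. The upper bounds use the Hubbard–Stratonovich transformation [15], soft covering [20] and retrospective rejection sampling [16].

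Sec. II introduces networks and reciprocity, and Sec. III defines symbolic interconnections and their cost. Sec. IV treats one cut and Sec. V the whole network. Proofs are collected in the appendix.

## II. Stochastic Control Systems

### A. Notation

Let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The last is the sum of the singular values. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$, and logarithms are natural. The total variation distance is $\sup_E|P(E)-Q(E)|$.

### B. Networks of Stochastic Control Systems

A *network* consists of components $i=1,\dots,N$ with states in $\mathbb T^{n_i}$, Borel input sets $U_i$, neighbor sets $\mathcal N(i)$, and dynamics

$$d\xi_i=f_i(\xi_i,\mu_i,\nu_i)\,dt+\sigma_i(\xi_i)\,dB_i,\qquad \nu_i=(\xi_j)_{j\in\mathcal N(i)}. \tag{II.1}$$

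The $B_i$ are independent standard Brownian motions. This is the interconnection structure of [1], with tori in place of a compact region of $\mathbb R^n$. The following assumption holds throughout.

**Assumption 1.** We have $n_i\le n$ and $|\mathcal N(i)|\le d$. Each $\sigma_i$ is square and invertible. The maps $f_i,\sigma_i,\sigma_i^{-1}$ are Borel and smooth in the state variables. They and each of their state derivatives are bounded, uniformly in $i$ and in the input.

A *local constant* depends only on $n$, $d$ and these bounds. In particular, it does not depend on $N$.

A *controller* is a progressively measurable rule that chooses $\mu(t)\in\prod_iU_i$ from the state path up to time $t$. This includes sampled-data and decentralized controllers. Initial states are deterministic. By Girsanov's theorem, each closed loop has a weak solution that is unique in law.

### C. Reciprocity

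**Definition II.1.** For $i\ne j$, the *reciprocity defect* is

$$J_{ij}=\sigma_i^{-1}\frac{\partial f_i}{\partial x_j}\sigma_j-\Big(\sigma_j^{-1}\frac{\partial f_j}{\partial x_i}\sigma_i\Big)^{T}. \tag{II.2}$$

The network is *reciprocal* if all $J_{ij}$ vanish for all states and inputs.

**Example II.2.** Take two oscillators with $\sigma_i=1$ and drifts $f_1=u_1+k\sin(x_2-x_1-\alpha)$ and $f_2=u_2+k\sin(x_1-x_2-\alpha)$. Then $J_{12}=2k\sin\alpha\,\sin(x_2-x_1)$. Without the phase lag $\alpha$, the network is reciprocal for every gain $k$.

Reciprocity does not restrict the internal dynamics of a component. It says that the coupling comes from a potential.

**Lemma II.3.** In a reciprocal network,

$$f_i=f_i^0(x_i,u_i)+\sigma_i\sigma_i^T\nabla_iV,\qquad V=\sum_cV_c\big((x_j)_{j\in c}\big).$$

The sum is over sets $c$ with $|c|\ge2$ and $c\subseteq\{i\}\cup\mathcal N(i)$ for every $i\in c$. The $V_c$ do not depend on the input. The functions $f_i^0,V_c$ and each of their state derivatives are bounded by local constants.

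## III. From Stochastic Control Systems to Symbolic Interconnections

We first formalize sample-and-hold abstraction of the disturbances $\nu_i$, allowing randomization.

**Definition III.1.** A *symbolic interconnection* consists of the following.

(i) Countable sets $\widetilde W_i$ and drifts $g_i(x_i,u_i,m)$, $m\in\widetilde W_i$, that are bounded and uniformly Lipschitz in $x_i$.

(ii) A shared *schedule* of labeled ticks, including time $0$. It is locally finite and may be random, but is independent of the noises and of the components' private coins.

(iii) A protocol by which the components exchange bits at each tick and then update their symbols $\tilde\nu_i\in\widetilde W_i$. Each component uses only the schedule, the bits it has received, its own state and input history, and its private coins. The schedule and the earlier bits determine who speaks next and when the exchange ends. The expected number of bits in a bounded time interval is finite.

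Between ticks the symbols are held, and

$$d\xi_i=g_i(\xi_i,\mu_i,\tilde\nu_i)\,dt+\sigma_i(\xi_i)\,dB_i. \tag{III.1}$$

The symbolic interconnection is *exact* if, for every initial state and controller, the state paths of (III.1) and (II.1) have the same law.

Our lower bounds hold in a more general model. Fix a cut $(\mathcal A,\mathcal A^c)$ of the components, a constant input, an initial state and a horizon $T>0$. Write $\xi=(X,Y)$ for the paths of the two sides on $[0,T]$, and $P$ for their law under (II.1).

**Definition III.2.** An *$\varepsilon$-interface* is a random triple $(M,X,Y)$ such that $X$ and $Y$ are conditionally independent given $M$, and the law of $(X,Y)$ is within $\varepsilon$ of $P$ in total variation. Here $M$ may take values in any standard Borel space. Let $\mathsf{Info}_\varepsilon$ be the infimum of $I(M;X,Y)$ over all $\varepsilon$-interfaces.

Let $\mathsf{Bits}_\varepsilon$ be the infimum of the expected transcript length over all two-party protocols, with private randomness only, whose outputs $X$ and $Y$ have joint law within $\varepsilon$ of $P$.

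The parties may know the whole model and have unlimited computing power. The quantity $\mathsf{Info}_0$ is Wyner's common information of the two paths.

**Lemma III.3.** We have $\mathsf{Info}_\varepsilon\le\mathsf{Bits}_\varepsilon\log2$. If the network has an exact symbolic interconnection, then $\mathsf{Info}_0<\infty$.

## IV. The Cost of a Cut

Keep the cut, input, initial state and horizon fixed. Let $J=(J_{ij})_{i\in\mathcal A,\,j\notin\mathcal A}$ be the block matrix of defects across the cut, and set

$$\Gamma=\int_0^T\mathbb E_P\|J(\xi(t))\|_*\,dt .$$

The law of $\xi(t)$ has full support for $t>0$, so $\Gamma=0$ if and only if $J\equiv0$.

**Theorem IV.1.** Under Assumption 1, for every cut, constant input, initial state and finite horizon,

$$\lim_{\varepsilon\to0}\frac{\mathsf{Info}_\varepsilon}{\log(1/\varepsilon)}=\frac2\pi\,\Gamma. \tag{IV.1}$$

If $J\equiv0$, then $\mathsf{Bits}_0<\infty$. Otherwise there is a constant $C$ such that, as $\varepsilon\to0$,

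$$\Big(\frac2\pi\Gamma-o(1)\Big)\log_2\frac1\varepsilon\ \le\ \mathsf{Bits}_\varepsilon\ \le\ C\log_2\frac1\varepsilon. \tag{IV.2}$$

The upper bound is attained by sharing one symbol from an alphabet of size at most $\varepsilon^{-C}$.

In Example II.2, the limit (IV.1) is $\frac4\pi|k\sin\alpha|\int_0^T\mathbb E|\sin(\xi_2-\xi_1)|\,dt$.

**Remark IV.2.** The constant has a simple origin. The cross covariance of the normalized increments of $X$ and $Y$ jumps by $J$ when their time order is reversed. The jump creates correlations of order $1/k$ at frequency $k$. Each correlation costs information proportional to its size, but is statistically visible only through its square. Thus about $\varepsilon^{-2}$ frequencies must be reproduced, and their costs form a harmonic sum.

**Remark IV.3.** Holding the coupling for a time $\delta$ gives total variation error $O(\sqrt\delta)$, a guarantee that needs order $\varepsilon^{-2}$ samples. The upper bound in (IV.2) is exponentially smaller. However, the upper bounds of Thm. IV.1 use the global model and are not claimed to be real-time constructions. The lower bounds concern entire paths in total variation. They make no claim about finitely many sampling instants or the moment metric of [1].

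## V. Exact Compositional Abstraction of the Interconnection

For reciprocal networks we now give a local, real-time construction that separates all components at once.

### A. Symbols

**Lemma V.1.** Let $V$ be as in Lemma II.3. There is a finite family of *links* $e$, each a copy of one of the sets $c$, such that

$$\exp V=\prod_ev_e,\qquad v_e(x)=\sum_mp_e(m)\prod_{j\in e}\varphi_{e,m,j}(x_j).$$

Each $p_e$ is a positive probability distribution on a countable alphabet, and $\frac12\le\varphi_{e,m,j}\le\frac32$. The entropies $H(p_e)$, the $C^3$ norms of the $\varphi_{e,m,j}$, and the number of links containing a given component are bounded by local constants.

For a configuration of symbols $m=(m_e)$, define probability distributions

$$\rho_e(m_e|x)=\frac{p_e(m_e)\prod_{j\in e}\varphi_{e,m_e,j}(x_j)}{v_e(x)},\qquad \rho=\prod_e\rho_e,\qquad p=\prod_ep_e .$$

A superscript $i$ restricts $m$, $\rho$ or $p$ to the links containing $i$. A superscript $-i$ restricts it to the remaining links.

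### B. Local Dynamics and Updates

Component $i$ holds the symbol $\tilde\nu_i=m^i$ and uses the drift

$$g_i(x_i,u_i,m^i)=f_i^0(x_i,u_i)+\sigma_i\sigma_i^T\sum_{e\ni i}\nabla\log\varphi_{e,m_e,i}(x_i). \tag{V.1}$$

No neighbor state appears in (V.1).

Let $\mathcal L_i^{u_i}=f_i\cdot\nabla_i+\frac12\mathrm{Tr}(\sigma_i\sigma_i^T\nabla_i^2)$. By Lemma V.1 there is a local constant $\lambda>0$ with $|\mathcal L_i^{u_i}\rho^i|\le\lambda\rho^i$. Hence

$$\kappa_i(m^i|x,u_i)=\rho^i(m^i|x)+\lambda^{-1}\mathcal L_i^{u_i}\rho^i(m^i|x) \tag{V.2}$$

is nonnegative. It sums to one because $\sum_{m^i}\rho^i\equiv1$. It depends only on $u_i$ and on the states of $i$ and of the components that share a link with $i$.

At time $0$, the symbols are drawn independently from $\rho_e(\cdot|\xi(0))$. Each component has an independent Poisson clock of rate $\lambda$. When the clock of $i$ ticks, $m^i$ is redrawn from $\kappa_i(\cdot|\xi(t),\mu_i(t))$, and each new symbol is sent to the members of its link.

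**Theorem V.2.** For a reciprocal network satisfying Assumption 1, this construction is an exact symbolic interconnection. Only neighbors communicate. The expected number of bits that a component sends or receives during $[0,T]$ is at most $C(1+T)$, where $C$ is a local constant.

In particular, every measurable specification, on a finite or infinite horizon, has the same probability in both networks under every controller. Unlike in [1], the symbols are randomized, and each symbol acts on *all* members of its link.

### C. Characterization

**Theorem V.3.** Under Assumption 1, fix any initial state and horizon $T>0$. The following are equivalent.

(a) The network is reciprocal.

(b) The network has an exact symbolic interconnection.

(c) $\mathsf{Bits}_0<\infty$ for every cut and every constant input.

(d) $\mathsf{Info}_0<\infty$ for every cut and every constant input.

**Corollary V.4.** Under Assumption 1, suppose that some $f_i$ depends on $x_j$, $j\neq i$, while $f_j$ does not depend on $x_i$. Then no exact symbolic interconnection exists.

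## VI. Conclusion

For smooth networks on tori with independent nondegenerate noise, reciprocity decides whether the interconnection can be made symbolic without changing the path law. If it holds, local sample-and-hold symbols suffice, with no stability assumption. If it fails, the nuclear norm of the defect gives the leading term of the information needed across each cut. Three questions remain open: the best constant in (IV.2), whether a local real-time scheme attains its logarithmic order, and the case of degenerate noise.

## Appendix

### A. Proof of Thm. IV.1: Lower Bound

**Setup.** Let $\sigma$ be the block diagonal diffusion matrix and $F=\sigma^{-1}f$. Let $W=W_X\otimes W_Y$ be the law of $d\xi=\sigma(\xi)\,dB$ from the given initial state. Put

$$\tilde\xi=(\tilde X,\tilde Y)=\int\sigma^{-1}(\xi)\,d\xi,$$

and fix versions of $\tilde X$ and $\tilde Y$ that are Borel functions of $X$ and of $Y$, respectively. Under $W$, the process $\tilde\xi$ is a standard Brownian motion. Under $P$, we have $d\tilde\xi=F(\xi)\,dt+dB$. Since $F$ is bounded, $dP/dW\in L^2(W)$.

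Indices $a$ and $a'$ denote coordinates on the first and second side of the cut. With $D_a$ the derivative along column $a$ of $\sigma$, (II.2) reads $J_{aa'}=D_{a'}F_a-D_aF_{a'}$.

Divide $[0,T]$ into blocks of equal length $h\le1$. Partition the state space of each side into finitely many cells of diameter at most $\sqrt h$, and choose a point in each cell. Let $\chi=(\chi_X,\chi_Y)$ list the cells occupied at the left endpoints of the blocks. Let $z_b=(x_b,y_b)$ be the corresponding point for block $b$. Under $P$, and under any law whose drift obeys the same bound,

$$\mathbb E\,\mathrm{dist}(\xi(t),z_b)^2\le Ch\qquad\text{for $t$ in block $b$}. \tag{A.1}$$

Constants $C$ do not depend on $h$ or $\varepsilon$. Constants in $O(\cdot)$ may depend on $h$ and other fixed parameters, but not on $\varepsilon$, on $K$ below, or on the interface.

The following lemma is a consequence of the Gaussian level-$k$ inequalities; we include the proof.

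**Lemma A.1.** Let $\mathsf x,\mathsf y$ be independent random vectors of dimension at most $\ell$. Suppose their densities with respect to the standard Gaussian laws are at most $e^{L_1}$ and $e^{L_2}$. Let $L=L_1+L_2$ and $S=\langle\mathsf x,O\mathsf y\rangle$ with $\|O\|\le1$. Then, for even $r$,

$$\mathbb ES\le L,\qquad \mathbb ES^r\le C_r(\sqrt\ell+L+2)^r .$$

*Proof.* With $v=\mathbb E\mathsf x$, Jensen's inequality gives $e^{|v|^2}\le\mathbb Ee^{\langle v,\mathsf x\rangle}\le e^{L_1+|v|^2/2}$. So $|\mathbb E\mathsf x|^2\le2L_1$, and likewise $|\mathbb E\mathsf y|^2\le2L_2$. Hence $\mathbb ES\le|\mathbb E\mathsf x||\mathbb E\mathsf y|\le L$.

By independence,

$$\mathbb ES^r=\langle\mathbb E\mathsf x^{\otimes r},O^{\otimes r}\mathbb E\mathsf y^{\otimes r}\rangle\le|\mathbb E\mathsf x^{\otimes r}|\,|\mathbb E\mathsf y^{\otimes r}|.$$

Let $\tau$ be a symmetric $r$-tensor of norm one, $\zeta$ a standard Gaussian vector, and $q=L_1+2$. The density bound gives

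$$\mathbb E\langle\tau,\mathsf x^{\otimes r}\rangle\le e^{L_1/q}\|\langle\tau,\zeta^{\otimes r}\rangle\|_{L^q}.$$

The component of $\langle\tau,\zeta^{\otimes r}\rangle$ in the Wiener chaos of order $r-2j$ has as its kernel a fixed multiple of the $j$-fold trace of $\tau$. That trace has norm at most $\ell^{j/2}$. On the chaos of order $k$, hypercontractivity [18, Ch. 5] states that $\|\cdot\|_{L^q}\le(q-1)^{k/2}\|\cdot\|_{L^2}$. Therefore

$$|\mathbb E\mathsf x^{\otimes r}|\le C_r\sum_{j=0}^{r/2}\ell^{j/2}q^{r/2-j}\le C_r(\sqrt\ell+q)^{r/2}.$$

The same bound for $\mathsf y$ completes the proof. ∎

**Step 1: a statistic that detects the defect.** For each block choose a matrix $O_b$, depending only on $z_b$, with $\|O_b\|\le1$ and $\mathrm{Tr}(O_b^TJ(z_b))=\|J(z_b)\|_*$. Measure time from the start of the block. For $k=1,\dots,K$, let $\omega_k=2\pi k/h$ and

$$\mathsf x^{\sin}_{bk}=\sqrt{2/h}\int_0^h\sin(\omega_kt)\,d\tilde X_t .$$

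Define $\mathsf x^{\cos}_{bk}$, $\mathsf y^{\sin}_{bk}$ and $\mathsf y^{\cos}_{bk}$ in the same way, and put

$$S=\sum_bS_b,\qquad S_b=\sum_{k=1}^K\Big(\langle\mathsf x^{\sin}_{bk},O_b\mathsf y^{\cos}_{bk}\rangle-\langle\mathsf x^{\cos}_{bk},O_b\mathsf y^{\sin}_{bk}\rangle\Big).$$

Thus $S=\langle\mathsf x,O_\chi\mathsf y\rangle$ with $\|O_\chi\|\le1$. Under $W$, the vectors $\mathsf x,\mathsf y$ are independent standard Gaussians of dimension $O(K)$. Apply Lemma A.1 with $L=0$ to each of the finitely many matrices $O_\chi$. By Cauchy–Schwarz,

$$\mathbb E_PS^r=O(K^{r/2})\qquad(r\text{ even}). \tag{A.2}$$

To compute the mean, condition on the state $z$ at the start of a block, and let $P_t$ be the transition semigroup. Itô's formula gives

$$F_a(\xi_t)=P_tF_a(z)+\int_0^t(\sigma^T\nabla P_{t-s}F_a)(\xi_s)\cdot dB_s .$$

The coordinates $B^a$ and $B^{a'}$ are independent. Hence, for bounded deterministic $\phi,\psi$,

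$$\mathbb E\Big[\int\phi\,d\tilde X^a\int\psi\,d\tilde Y^{a'}\Big]=\iint\phi(t)\psi(s)\,\mathsf k_{aa'}(t,s)\,dt\,ds,$$

where

$$\mathsf k_{aa'}(t,s)=\begin{cases}P_s\big[F_{a'}P_{t-s}F_a+D_{a'}P_{t-s}F_a\big](z),&t>s,\\ P_t\big[F_aP_{s-t}F_{a'}+D_aP_{s-t}F_{a'}\big](z),&t<s.\end{cases}$$

Each branch is smooth up to the diagonal, uniformly in $z$. On the diagonal the branches differ by $P_sJ_{aa'}(z)$.

Let $\mathsf k=\sum_{a,a'}(O_b)_{aa'}\mathsf k_{aa'}$ and $\vartheta(v)=\int_0^{h-v}[\mathsf k(s+v,s)-\mathsf k(s,s+v)]\,ds$. Since $\vartheta(h)=0$, integrating by parts twice yields

$$\mathbb E_P[S_b\mid z]=\frac2h\sum_{k=1}^K\int_0^h\sin(\omega_kv)\vartheta(v)\,dv=\frac{\vartheta(0+)}\pi\log K+O(1).$$

Here $\vartheta(0+)=\int_0^h\mathbb E_P[\mathrm{Tr}(O_b^TJ(\xi_s))\mid z]\,ds$. Moreover,

$$\mathrm{Tr}(O_b^TJ(\xi_s))\ge\|J(\xi_s)\|_*-2\|J(\xi_s)-J(z_b)\|_*.$$

Summing over blocks and using (A.1),

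$$\mathbb E_PS\ge\frac{\Gamma-C\sqrt h}\pi\log K-O(1). \tag{A.3}$$

**Step 2: truncation.** Let $(M,X,Y)$ be an $\varepsilon$-interface with $I=I(M;X,Y)<\infty$, and let $Q$ be the law of $(X,Y)$. Fix $\eta>0$ and an even $r$ with $r\eta>\frac12+2\eta$. Set

$$K=\lfloor\varepsilon^{-2/(1+4\eta)}\rfloor,\qquad R_1=\lceil K^{1/2+\eta}\rceil,\qquad R_2=K^{1/2+2\eta}.$$

Let $\widehat S$ be $S$ clipped to the asymmetric interval $[-R_2,R_1]$. We have $\varepsilon(R_1+R_2)=O(1)$. By (A.2), $\mathbb E_P(S-R_1)_+\le R_1^{1-r}\mathbb E_PS^r=O(1)$. Hence

$$\mathbb E_Q\widehat S\ge\mathbb E_PS-O(1). \tag{A.4}$$

**Step 3: the information bounds $\mathbb E_Q\widehat S$.** Given $M$, the law of $(X,Y)$ is a product. Let $\ell_X$ and $\ell_Y$ be the log-densities of its factors with respect to $W_X$ and $W_Y$, evaluated at $X$ and $Y$. Give them the value $+\infty$ on singular parts. Let $q$ be the density of $Q$ with respect to $W$, with the same convention.

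Let $\iota$ be the information density of $M$ and $(X,Y)$, so that $\mathbb E\iota=I$. Each of $\iota,\ell_X,\ell_Y$ is less than $-t$ with probability at most $e^{-t}$. Their negative parts therefore have mean at most one.

Let $E=\{q\le2\,dP/dW\}$. Since $P(E^c)\le Q(E^c)/2$, we have $Q(E^c)\le2\varepsilon$. On $E$ we have $\ell_X+\ell_Y=\iota+\log q$. Also

$$\mathbb E_Q[(\log q)_+;E]\le2\,\mathbb E_P\big(\log(2\,dP/dW)\big)_+=O(1).$$

Define $N_X=\min\{\lceil(\ell_X)_+\rceil,R_1\}$, and $N_Y$ likewise. Splitting into $E$ and $E^c$ gives

$$\mathbb E(N_X+N_Y)\le I+O(1)+4\varepsilon R_1=I+O(1).$$

Put $\Theta=(\chi,N_X,N_Y)$ and $L=N_X+N_Y-\log\mathbb P(\Theta\mid M)$. A nonnegative integer variable with mean $s$ has entropy at most $1+\log(1+s)$. Therefore

$$\mathbb EL\le I+2\log(2+I)+O(1). \tag{A.5}$$

Given $M$, fixing $\Theta$ imposes one condition on $X$ and one on $Y$. So $X$ and $Y$ are still independent given $(M,\Theta)$, and $O_\chi$ is then fixed. There are two cases.

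- If $L\ge R_1$, then $\widehat S\le L$.
- If $L<R_1$, then $\ell_X\le N_X$ and $\ell_Y\le N_Y$. The two conditional laws thus have densities with respect to $W_X,W_Y$ bounded by $e^{L_1},e^{L_2}$, where $L_1+L_2=L$. Since $\widehat S\le S+R_2^{1-r}S^r$, Lemma A.1 gives
$$\mathbb E[\widehat S\mid M,\Theta]\le L+O(R_1^rR_2^{1-r})=L+O(1).$$

Hence $\mathbb E_Q\widehat S\le\mathbb EL+O(1)$. Together with (A.3)–(A.5), this gives

$$\liminf_{\varepsilon\to0}\frac{\mathsf{Info}_\varepsilon}{\log(1/\varepsilon)}\ge\frac2{1+4\eta}\cdot\frac{\Gamma-C\sqrt h}\pi .$$

Let $\eta,h\to0$. The lower bound in (IV.2) follows by Lemma III.3. ∎

### B. Proof of Thm. IV.1: Upper Bounds

**Step 4: reduction to a bilinear form.** Divide each block into $K$ steps of length $\delta=h/K$. Write $\xi_j=(X_j,Y_j)$ for the state at the start of step $j$, and $\Delta_j$ for increments over that step. Define $Q$ by

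$$\frac{dQ}{dW}=e^G,\qquad G=\sum_jF(\xi_j)\cdot\Delta_j\tilde\xi-\frac\delta2\sum_j|F(\xi_j)|^2 .$$

Under $Q$, we have $d\tilde\xi=F(\xi_j)\,dt+dB$ on step $j$. Girsanov's theorem gives $\mathrm{KL}(Q\|P)\le C\delta$ and $\mathbb E_QG\le C$. By Pinsker's inequality, $Q$ is within $\varepsilon$ of $P$ for some $K$ with $\log K=2\log(1/\varepsilon)+O(1)$. In Steps 4–7, expectations refer to $Q$.

A *representation* of a path functional is an expression $\langle\Phi(\chi,X),\Psi(\chi,Y)\rangle$ with $\Phi,\Psi$ taking values in $\ell^2$. Its *cost* is $\frac12\mathbb E(|\Phi|^2+|\Psi|^2)$. Costs add under direct sums. Rescaling $\Phi$ and $\Psi$ reduces the cost to $\|\Phi\|_{L^2}\|\Psi\|_{L^2}$.

Suppose $G=\langle\Phi,\Psi\rangle$. Let $\zeta$ be an independent sequence of standard Gaussians, and put $M=(\chi,\Phi+\Psi+\zeta)$. Take as reference measure the product of $W$, counting measure and the law of $\zeta$. By the Cameron–Martin formula, the joint density of $(X,Y,M)$ at $M=(k,v)$ is

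$$\mathbf 1_{\chi=k}\,e^{\langle\Phi,\Psi\rangle+\langle\Phi+\Psi,v\rangle-|\Phi+\Psi|^2/2}
=\Big[\mathbf 1_{\chi_X=k_X}e^{\langle\Phi,v\rangle-|\Phi|^2/2}\Big]\Big[\mathbf 1_{\chi_Y=k_Y}e^{\langle\Psi,v\rangle-|\Psi|^2/2}\Big].$$

The pairings with $v$ are almost surely convergent series. The density factorizes, so we have an $\varepsilon$-interface. Its information satisfies

$$I(M;X,Y)\le H(\chi)+\tfrac12\mathbb E|\Phi+\Psi|^2=H(\chi)+\text{cost}+\mathbb EG=\text{cost}+O(1). \tag{B.1}$$

**Step 5: the cost of an iterated sum.** Let $\Lambda$ be the $K\times K$ matrix with entries $\Lambda_{jl}=\mathbf 1_{l<j}$. Its nonzero singular values are

$$\Big(2\sin\frac{(2k-1)\pi}{4K-2}\Big)^{-1},\qquad k=1,\dots,K-1.$$

Indeed, its nonzero block is the inverse of the first-difference matrix. It follows that $\|\Lambda\|_*=\frac K\pi\log K+O(K)$. The singular value decomposition gives $\Lambda=\Lambda_1^T\Lambda_2$ with $\|\Lambda_i\|_F^2=\|\Lambda\|_*$ and $\|\Lambda_i\|^2\le K$.

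Let $\alpha\in\mathbb R^K$ list the increments over one block of a scalar Itô process. Suppose its drift is bounded by $s_0$ and its diffusion coefficient has $L^2$ norm at most $s_\alpha$ at all times. We call $s_\alpha$ the *intensity*. Orthogonality of martingale increments gives

$$\|\Lambda_i\alpha\|_{L^2}\le s_\alpha\sqrt{\delta\|\Lambda\|_*}+s_0h .$$

Let $\alpha$ and $\beta$ be two such vectors, depending on $(\chi,X)$ and $(\chi,Y)$ respectively. Then $\langle\alpha,\Lambda\beta\rangle=\langle\Lambda_1\alpha,\Lambda_2\beta\rangle$ has a representation of cost at most

$$s_\alpha s_\beta\,\frac h\pi\log K+O(\sqrt{\log K}). \tag{B.2}$$

**Step 6: decomposition of $G$.** Expand $|F|^2$ and each coordinate of $F$ in a real Fourier series $\sum_k\gamma_k\phi_k(x)\psi_k(y)$. The coefficients decay faster than any power of the frequency. The bounds below are polynomial in the frequency, so they can be summed.

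A term of $\delta\sum_j|F(\xi_j)|^2$ is the inner product of $(\sqrt\delta\,\phi(X_j))_j$ and $(\sqrt\delta\,\psi(Y_j))_j$. These terms cost $O(1)$ in total.

Now consider a term $\phi(x)\psi(y)$ of $F_a$ on block $b$, with steps numbered from $0$. Put $\alpha_j=\phi(X_j)\Delta_j\tilde X^a$ and $\beta_j=\psi(Y_{j+1})-\psi(Y_j)$. Then

$$\sum_j\phi(X_j)\psi(Y_j)\Delta_j\tilde X^a=\psi(Y_0)\sum_j\alpha_j+\langle\alpha,\Lambda\beta\rangle. \tag{B.3}$$

The first term costs $O(1)$. For the second, freeze the coefficients at $z_b$:

$$\alpha_j^\circ=\phi(x_b)\Delta_j\tilde X^a,\qquad \beta_j^\circ=\sum_{a'}D_{a'}\psi(y_b)\,\Delta_j\tilde Y^{a'}.$$

By Itô's formula and (A.1), both $\alpha-\alpha^\circ$ and $\beta-\beta^\circ$ have intensity at most $C\sqrt h$. By (B.2), the difference

$$\langle\alpha,\Lambda\beta\rangle-\langle\alpha^\circ,\Lambda\beta^\circ\rangle=\langle\alpha-\alpha^\circ,\Lambda\beta\rangle+\langle\alpha^\circ,\Lambda(\beta-\beta^\circ)\rangle$$

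costs at most $Ch^{3/2}\log K+O(\sqrt{\log K})$. Treat the coordinates $F_{a'}$ symmetrically.

Let $A$ be the matrix with entries $A_{aa'}=D_aF_{a'}(z_b)$. The frozen terms of block $b$ sum to

$$\sum_{l<j}\Delta_j\tilde X^T(J(z_b)+A)\Delta_l\tilde Y+\sum_{j<l}\Delta_j\tilde X^TA\,\Delta_l\tilde Y,$$

which equals

$$\sum_{l<j}\Delta_j\tilde X^TJ(z_b)\Delta_l\tilde Y+\Big(\sum_j\Delta_j\tilde X\Big)^TA\Big(\sum_l\Delta_l\tilde Y\Big)-\sum_j\Delta_j\tilde X^TA\,\Delta_j\tilde Y .$$

The last two terms cost $O(1)$. For the first, condition on the past at the start of the block, and take a singular value decomposition of $J(z_b)$. The term becomes a sum of forms $\langle\alpha,\Lambda\beta\rangle$ with unit intensities, weighted by the singular values. It costs at most $\mathbb E\|J(z_b)\|_*\frac h\pi\log K+O(\sqrt{\log K})$.

By (A.1) and the closeness of $Q$ to $P$, we have $\sum_bh\,\mathbb E\|J(z_b)\|_*\le\Gamma+C\sqrt h+C\varepsilon$. Summing over the $T/h$ blocks and using (B.1),

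$$\limsup_{\varepsilon\to0}\frac{\mathsf{Info}_\varepsilon}{\log(1/\varepsilon)}\le\frac2\pi\Gamma+C\sqrt h .$$

Letting $h\to0$ proves (IV.1).

**Step 7: a finite alphabet.** Repeat the construction with a single block $[0,T]$ and no $\chi$. Stop at (B.3), without freezing, and split each coefficient $|\gamma_k|$ equally between the two factors.

We use the following consequence of [19]. If $\mathbb Ee^{\langle\theta,w\rangle}\le e^{|\theta|^2/2}$ for all $\theta$, then for every matrix $A$,

$$\mathbb P\big(|Aw|>\|A\|_F+\sqrt{2t}\,\|A\|\big)\le e^{-t}.$$

The martingale parts of $\alpha$ and $\beta$ have bounded integrands, so they satisfy the hypothesis after division by $C\sqrt\delta$. Thus, for $r\ge2$, each direct summand of $\Phi$ and $\Psi$ has $L^r$ norm at most $C_k\sqrt{|\gamma_k|(\log K+r)}$, with $C_k$ polynomial in the frequency. Minkowski's inequality for the squared norms gives $\|\Phi+\Psi\|_{L^r}^2\le C(\log K+r)$. Taking $r=\log(1/\varepsilon)$,

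$$\mathbb P\big(|\Phi+\Psi|^2>C\log(1/\varepsilon)\big)\le\varepsilon .$$

Write $v=\Phi+\Psi$, and let $\varrho$ be the density of $M$ with respect to the law of $\zeta$. The information density is

$$\iota=\tfrac12|v|^2+\langle v,\zeta\rangle-\log\varrho(M).$$

Each of the events $\{\langle v,\zeta\rangle>\frac12|v|^2+t\}$ and $\{\log\varrho(M)<-t\}$ has probability at most $e^{-t}$. Hence $\mathbb P(\iota>t_0)\le3\varepsilon$ for some $t_0\le C\log(1/\varepsilon)$.

Draw $k$ independent copies of $M$ and average the corresponding conditional laws of $(X,Y)$. The soft-covering bound [20, Sec. VII] states that the expected total variation distance of this average from $Q$ is at most

$$\mathbb P(\iota>t_0)+\tfrac12\sqrt{e^{t_0}/k}.$$

To see this, split each density at $e^{t_0}$, and bound the upper part by its mean and the lower part by its variance.

For $k=\lceil e^{t_0}\varepsilon^{-2}\rceil$, some mixture of $k$ product laws is therefore within $5\varepsilon$ of $P$. One side draws the index and sends it, and each side then samples its own factor. Replacing $\varepsilon$ by $\varepsilon/5$ proves (IV.2).

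**Step 8: the case $J\equiv0$.** Apply Lemma II.3 to the two sides of the cut, viewed as two components with a fixed input. Let $P^0$ be the product law with drift $f^0$, and $\mathcal L^0$ its generator. Then

$$\frac{dP}{dP^0}=\exp\Big(V(\xi_T)-V(\xi_0)-\int_0^T\theta(\xi_t)\,dt\Big),\qquad \theta=\mathcal L^0V+\tfrac12|\sigma^T\nabla V|^2 .$$

We run the rejection sampler of [16] as a protocol. Fix $\theta_-<\min\theta$ and $\theta_+>\max\theta$. In each trial, both sides privately draw their paths from $P^0$. The first side also draws unit-rate Poisson points $(t,s)$ in $[0,T]\times[\theta_-,\theta_+]$, and a uniform $s_0\in[0,1]$.

The trial is accepted if $s>\theta(\xi_t)$ at every point and $s_0<e^{V(\xi_T)-\max V}$. Given the paths, the acceptance probability is proportional to $dP/dP^0$ and bounded below. So the accepted paths have law $P$.

Each comparison is decided in rounds. In round $k$, the first side sends the $k$-th binary digit of $t/T$, where $t=T$ for the last comparison. The second side replies with $O(k)$ bits describing a ball that contains $Y$ throughout the resulting dyadic interval. Its radius is at most the oscillation of $Y$ on that interval plus $O(2^{-k})$, and so has mean $O(2^{-k/2})$. The first side then says whether the comparison is decided.

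The compared function is Lipschitz, and the threshold is uniform and independent of the paths. Hence the comparison is undecided after round $k$ with probability $O(2^{-k/2})$. A trial thus uses finitely many bits in expectation, and Wald's identity gives $\mathsf{Bits}_0<\infty$. ∎

### C. Proof of Thm. V.2

**Exactness.** Fix a controller, an initial state and a horizon $T$. Lemmas II.3 and V.1 give

$$g_i=f_i+\sigma_i\sigma_i^T\nabla_i\log\rho(m|x). \tag{C.1}$$

Define a reference measure $\widetilde{\mathbb P}$ as follows. The state $\xi$ is the closed-loop solution of the *original* network (II.1), with driving noise $B$. Independently of $\xi$, the symbols start with law $p$, and $m^i$ is redrawn from $p^i$ at each tick of clock $i$. Then $m(t)$ has law $p$ at all times.

Let $Z_0=\rho(m(0)|\xi_0)/p(m(0))$. Between ticks, let

$$dZ_t=Z_t\,\big(\sigma^T\nabla\log\rho(m(t)|\xi_t)\big)\cdot dB_t .$$

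At a tick of clock $i$, multiply $Z$ by $\kappa_i/p^i$, evaluated at the new symbols. The integrand and these factors are bounded, and the factors have conditional mean one. So $Z$ is a square-integrable martingale with mean one.

By (C.1) and Girsanov's theorem for diffusions and marked point processes, $Z_T\widetilde{\mathbb P}$ is the law of the symbolic interconnection under the same controller. It remains to show that $\widetilde{\mathbb E}[Z_T\mid\xi]=1$.

Let $z_t(m)=\widetilde{\mathbb E}[Z_t\mathbf 1_{m(t)=m}\mid\xi]$. Apply Itô's formula to $Z_t\mathbf 1_{m(t)=m}$ and average over the clocks and symbols, which are independent of $\xi$. This gives

$$\begin{aligned}dz_t(m)={}&z_t(m)\big(\sigma^T\nabla\log\rho(m|\xi_t)\big)\cdot dB_t\\&+\lambda\sum_i\big[\kappa_i(m^i|\xi_t,\mu_i(t))\,z_t^{-i}(m^{-i})-z_t(m)\big]dt,\end{aligned} \tag{C.2}$$

where $z^{-i}$ is the sum of $z$ over the symbols $m^i$.

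The factor $\rho^{-i}$ does not depend on $x_i$. Hence (V.2) gives $\lambda(\kappa_i\rho^{-i}-\rho)=\mathcal L_i^{u_i}\rho$. By Itô's formula, $\rho(m|\xi_t)$ also solves (C.2), with the same initial value.

For uniqueness, use the Hilbert norm $\|z\|_p^2=\sum_mz(m)^2/p(m)$. The linear operators in (C.2) are uniformly bounded in this norm. For the first line this follows from the bound on $\nabla\log\rho$. For the second it follows from $\kappa_i\le Cp^i$ and Cauchy–Schwarz.

Both solutions have bounded second moment on $[0,T]$. Indeed, $\rho/p$ is bounded, and conditional Cauchy–Schwarz gives $\widetilde{\mathbb E}\|z_t\|_p^2\le\widetilde{\mathbb E}Z_t^2$. The Itô isometry and Gronwall's inequality now show that $z_t=\rho(\cdot|\xi_t)$. Therefore

$$\widetilde{\mathbb E}[Z_T\mid\xi]=\sum_m\rho(m|\xi_T)=1.$$

Since $T$ is arbitrary, the path laws agree on $[0,\infty)$.

**Communication.** The ratio $\kappa_i/p^i$ is at most a local constant $C$ and is Lipschitz in $x$, uniformly in the symbols and the input. At its tick, component $i$ privately proposes $m^i\sim p^i$ and a uniform $s\in[0,C]$. It accepts if $s<\kappa_i/p^i$, and otherwise repeats. The expected number of proposals is $C$.

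To decide a comparison, it requests successive binary digits of the current states from the components that share a link with it. The comparison is undecided after $k$ digits with probability $O(2^{-k})$. The accepted symbols are sent using Shannon codes for the $p_e$. Their expected length is bounded, because $\kappa_i\le Cp^i$ and the entropies are bounded.

The initial symbol of each link is drawn in the same way by one of its members. After that, each component takes part in the exchanges of at most $d+1$ clocks. This gives the bound $C(1+T)$. ∎

### D. Proofs of Other Statements

*Proof of Lemma II.3.* Put $\phi_i=(\sigma_i\sigma_i^T)^{-1}f_i$. Since $\sigma_i$ depends only on $x_i$,

$$J_{ij}=\sigma_i^T\big[\partial_{x_j}\phi_i-(\partial_{x_i}\phi_j)^T\big]\sigma_j .$$

At a Fourier frequency $k=(k_1,\dots,k_N)$, reciprocity therefore reads

$$\hat\phi_i(k)\,k_j^T=k_i\,\hat\phi_j(k)^T\qquad(i\ne j).$$

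Let $c(k)=\{j:k_j\ne0\}$. If $k\ne0$ and $i\notin c(k)$, the identity forces $\hat\phi_i(k)=0$. If $|c(k)|\ge2$, it forces $\hat\phi_i(k)=\gamma(k)k_i$ for all $i$, with a common scalar $\gamma(k)$. For distinct $i,j\in c(k)$, this scalar is a function of $u_i$ alone and also of $u_j$ alone. Hence it does not depend on the input.

Let $V_c$ have Fourier coefficients $\gamma(k)/\sqrt{-1}$ at the frequencies with $c(k)=c$. It is real because the $\phi_i$ are. The remaining modes of $\phi_i$ depend only on $(x_i,u_i)$, and their sum multiplied by $\sigma_i\sigma_i^T$ is $f_i^0$.

If $V_c\ne0$ and $i\in c$, then $\phi_i$ depends on every $x_j$ with $j\in c$. So $c\subseteq\{i\}\cup\mathcal N(i)$. The bounds follow from $|\gamma(k)|\le|\hat\phi_i(k)|$ for $i\in c(k)$, since $\phi_i$ is uniformly smooth in at most $n(d+1)$ variables. ∎

*Proof of Lemma III.3.* In a protocol, the event that a given transcript occurs is an intersection of events, each concerning the private randomness of one party. So the outputs are conditionally independent given the transcript $M$. Transcripts are prefix-free, so $I(M;X,Y)\le H(M)\le\mathbb E[\mathrm{length}(M)]\log2$.

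For a symbolic interconnection with constant input, let $M$ consist of the schedule and the transcript up to time $T$. Given the schedule, the same argument applies, with the Brownian motions counted as private randomness. This uses that (III.1) has strong solutions between ticks.

Given the schedule, $\xi$ has bounded drift. By Girsanov's theorem, its conditional law has relative entropy at most $CT$ with respect to $W$. So the mutual information between the schedule and $\xi$ is at most $CT$. The transcript adds at most $\log2$ times its expected length, which is finite. ∎

*Proof of Lemma V.1.* For an integer $R\ge1$, expand in a real Fourier series

$$e^{V_c/R}-1=\sum_kr_k\prod_{j\in c}\psi_{k,j}(x_j).$$

Choose signs and scales so that $r_k\ge0$ and $\|\psi_{k,j}\|_{C^3}\le\frac12$. Every $C^s$ norm of the left side is $O(1/R)$, and the rescaling is polynomial in the frequency $|k|$. So for every $s$ there is a local constant $C_s$ with $r_k\le C_sR^{-1}(1+|k|)^{-s}$. Choose a local constant $R$ such that $\sum_kr_k\le1$.

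Let $(\epsilon_j)_{j\in c}$ be uniform among the sign vectors with $\prod_j\epsilon_j=1$. The product of the signs over any nonempty proper subset of $c$ has mean zero. Therefore

$$e^{V_c/R}=\Big(1-\sum_kr_k\Big)+\sum_kr_k\,\mathbb E_\epsilon\prod_{j\in c}(1+\epsilon_j\psi_{k,j}).$$

This is the required mixture. Its letters are the pairs $(k,\epsilon)$ and one letter with $\varphi\equiv1$, after discarding letters of weight zero. The decay of $r_k$ bounds the entropy. Take $R$ copies of each set $c$ as links. Each component then lies in at most $R\,2^d$ links. ∎

*Proof of Thm. V.3 and Cor. V.4.* Thm. V.2 gives (a)⇒(b), and Thm. IV.1 gives (a)⇒(c). By Lemma III.3, each of (b) and (c) implies (d).

If (a) fails, then $J_{ij}\not\equiv0$ for some $i\ne j$ and some constant input. The cut $\mathcal A=\{i\}$ has $\Gamma>0$. By (IV.1), $\mathsf{Info}_0\ge\mathsf{Info}_\varepsilon\to\infty$, so (d) fails.

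In Cor. V.4, $J_{ij}=\sigma_i^{-1}(\partial f_i/\partial x_j)\sigma_j\not\equiv0$, so (a) and hence (b) fail. ∎
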